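# ASYMPTOTICALLY SHARP BOUNDS ON CONVEX RECOURSE FUNCTIONS FROM MARGINALS WITH FEW SUPPORT POINTS

Claude

*Autonomous unpublished manuscript*

*Keywords:* stochastic programming, marginal moment problem, two-point support, Poisson process, approximation.

*Abbreviated title:* Marginals with few support points.

*Mathematics Subject Classification:* 90C15, 60E15.

*Abstract:* Let $f$ be a finite convex function of $N$ random variables whose means and variances are known, but whose ranges and dependence are unrestricted. We consider the gap between the best upper bound on the expectation of $f$ and the Jensen lower bound, and find the worst-case factor lost when each marginal is confined to $r$ points. For two points, this factor is asymptotic to $(\ln N)/\pi$. We also find the asymptotic constant for every other fixed $r$. For $r=\lfloor N^\alpha\rfloor$, with $0<\alpha<1$ and $1/\alpha$ not an integer, the factor tends to the integer $\lceil 1/\alpha\rceil$. No separability or smoothness of $f$ is assumed.

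**1. Introduction.** The expected cost of recourse in a stochastic program must often be bounded from the mean and variance of each random component alone. Birge and Dulá [3] approach this problem in two steps. They replace the recourse function by a separable majorant, and they show that two support points give the exact bound for a component whose derivative is first convex and then concave. The first step can lose a factor of $N$, and the second does not apply to every convex function. In this paper, we ask how well two-point marginals, or more generally $r$-point marginals, bound the original nonseparable function.

Throughout, $f:\mathbb R^N\to\mathbb R$ is finite and convex, the variances are positive, and there are no range constraints. After an affine change in each coordinate, the means are $0$ and the variances are $1$. Let $\mathcal P$ be the set of all joint distributions with these marginal moments. For $r\ge2$, let $\mathcal P_r$ contain those in which every marginal has at most $r$ support points. Define

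$$U(f)=\sup_{\mathcal P}E f(x),\qquad U_r(f,t)=\sup_{\mathcal P_r}Ef(tx),\quad t>0. \tag{1.1}$$

Thus $U(f)$ is the best upper bound, and $f(0)$ is the Jensen lower bound.

An $r$-point value can be turned into an upper bound by enlarging either its distance from $f(0)$ or the variances. Let $\rho(N,r)$ and $\kappa(N,r)$ be the infima of the positive constants for which, respectively,

$$U(f)-f(0)\le \rho\,[U_r(f,1)-f(0)],\qquad U(f)\le U_r(f,\sqrt\kappa) \tag{1.2}$$

hold for every $f$. Our main result, Theorem 5.1, shows that both constants behave as in Table 1.

Table 1. Asymptotic values of $\rho$ and $\kappa$ as $N\to\infty$.

| Points in each marginal | Factor |
|---|---|
| $r=2$ | $(\ln N)/\pi$ |
| $r$ fixed | $(\ln N)/C_r$, with $C_r$ given in (4.5) |
| $r\to\infty$ and $\ln r=o(\ln N)$ | $\ln N/\ln r$ |
| $N^{1/J}\ll r\ll N^{1/(J-1)}$, for a fixed integer $J\ge2$ | $J$ |

Two-point marginals therefore bound every finite convex function within a logarithmic factor. The proof needs only distributions with $N+1$ scenarios in total. Additional points help very slowly: with $o(N)$ points in each marginal, asymptotically half of the gap can still be lost. These results describe the bounding distributions. They do not give a polynomial-time method for finding them.

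Section 2 reviews earlier work. Section 3 restates the moment problem in terms of affine minorants. Section 4 constructs distributions with few points in each marginal. Section 5 gives matching examples and the main theorem. Section 6 puts the two-point bound in separable form.

**2. Background and related bounds.** Bounds from generalized moment problems are surveyed by Maggioni and Spinelli [10]. The Edmundson–Madansky inequality [9] uses two-point marginals when means and finite ranges are known. With a variance in place of the range, Scarf [14] obtained a two-point solution for a semi-linear function of one variable. Birge and Dulá [3] extended this to their convex–concave class, and they exhibited a convex function that needs three points. Popescu [13] developed support properties of this kind for functions of a single linear combination of the variables.

For a general function of $N$ variables, the bound in [3], which extends that of Birge and Wets [4], starts from

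$$f(x)\le \frac1N\sum_{i=1}^N f(Nx(i)e_i). \tag{2.1}$$

For $f(x)=\|x\|_2^2$, this gives $N^2$, while $U(f)=N$. Extreme point arguments (see Karr [7]) lose nothing, but they allow about $2N$ support points, which may all be distinct in each coordinate. They do not say what happens with fewer points.

The closest quantitative result that we know comes from Banach space theory. Jameson [6] bounded the $2$-summing norm of an operator on $\ell_\infty^N$ by $O(\sqrt{\ln N})$ times its $(2,1)$-summing norm; see also Pisier [12]. This corresponds to the order of our two-point upper bound when $f$ is a seminorm. Section 6 gives the sharp constant in that case as well.

Two of our tools are borrowed. Lemma 3.1 is a form of the marginal moment formulas of Bertsimas, Natarajan and Teo [2] and Natarajan, Song and Teo [11]. The rescaling of a Poisson process in Lemma 4.2 is the one underlying de Haan's representation of max-stable processes [5].

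**3. The marginal moment problem.** A *piece* of $f$ is a pair $(a,b)$ such that $a^Tx+b\le f(x)$ for all $x$. A *mixture* consists of finitely many pieces $(a_k,b_k)$ with probabilities $p_k>0$. For a mixture, let $\bar b=\sum_kp_kb_k$, and let $\sigma_i$ be the standard deviation of $a_k(i)$ under $p$. To *standardize* a nonconstant random variable is to subtract its mean and divide by its standard deviation.

**Lemma 3.1.** *The value $U(f)$ is the supremum of $\bar b+\sum_i\sigma_i$ over all mixtures. Mixtures of at most $2N+2$ pieces suffice.*

*Proof:* Given a mixture, draw $k$ from $p$. Let $x(i)$ be the standardized $a_k(i)$, or an independent random sign if $\sigma_i=0$. Then
$$Ef(x)\ge E[b_k+a_k^Tx]=\bar b+\sum_i\sigma_i .$$

Conversely, let $x$ have a distribution in $\mathcal P$. The function $f$ is an increasing limit of finite maxima $f_n$ of its pieces, so $Ef_n(x)\uparrow Ef(x)$. Let $k$ be the first piece attaining $f_n(x)$. Its distribution is a mixture, and $E[a_k(i)x(i)]\le\sigma_i$ by the Cauchy–Schwarz inequality. Hence $Ef_n(x)\le\bar b+\sum_i\sigma_i$.

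This value depends only on the expectations of the $2N+1$ quantities $b_k$, $a_k(i)$ and $a_k(i)^2$. Carathéodory's theorem gives the last assertion. ■

We call $\theta\in(0,1]$ *admissible for $(M,r)$* if

$$U_r(f,t)\ge \bar b+\theta t\sum_{i=1}^N\sigma_i \tag{3.1}$$

for all $N$, all $f$, all $t>0$ and all mixtures of at most $M$ pieces.

**Lemma 3.2.** *If $\theta$ is admissible for $(2N+3,r)$, then $\rho(N,r)\le\theta^{-2}$ and $\kappa(N,r)\le\theta^{-2}$.*

*Proof:* For $\kappa$, take $t=1/\theta$ and use Lemma 3.1.

For $\rho$, subtract a constant so that $f(0)=0$. A subgradient at $0$ then gives a piece with $b=0$. Given a mixture of at most $2N+2$ pieces, multiply its probabilities by $\theta^2$ and give the remaining probability to this piece. The new mixture has mean intercept $\theta^2\bar b$ and standard deviations at least $\theta\sigma_i$. By (3.1),
$$U_r(f,1)\ge\theta^2\Big(\bar b+\sum_i\sigma_i\Big).$$
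Taking the supremum completes the proof. ■

**4. Distributions with few points in each marginal.** From here on, $s=r-1$. We change the probabilities of a mixture at random, preserving their expectations, so that each coordinate has enough of its variance in just $s$ scenarios. The difficulty is that a single change must serve all coordinates.

Fix a mixture of at most $M$ pieces. A *list* is a finite collection of entries $(k_l,q_l)$, each with a label $k_l$ and a mass $q_l>0$. Labels may repeat. Our random lists have two parts, determined by numbers $\eta\in[0,1]$ and $\bar q\le1$:

1. There is a fixed entry $(k,\eta p_k)$ for each $k$. This part is absent if $\eta=0$.
2. The other entries form a Poisson process of finite intensity. Their masses are at most $\bar q$, and the expected total mass with label $k$ is $(1-\eta)p_k$.

Let $W=\sum_lq_l$. Call a vector $\alpha$ *normalized* if $\sum_kp_k\alpha_k^2=1$. Let $T(\alpha)$ be the square root of the sum of the $s$ largest numbers $q_l\alpha_{k_l}^2$, using all entries if there are fewer than $s$.

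We use the standard mean, variance, mapping and marking formulas for Poisson processes. We also use the Harris inequality: two square-integrable functions of a Poisson process that do not decrease when points are added have nonnegative covariance. All of these are in [8].

**Lemma 4.1.** *Suppose that $ET(\alpha)\ge\tau$ for every normalized $\alpha$. Then (3.1) holds for the given mixture with*
$$\theta=(1-\bar q/2)\tau-\sqrt{\bar q}.$$
*If $\eta=0$, the term $\sqrt{\bar q}$ may be replaced by $\bar q\sqrt{2s+4}$. Only distributions with at most $Ns+1$ support points are needed in $U_r$.*

*Proof:* We may suppose $U_r(f,t)<\infty$. For each $i$ with $\sigma_i>0$, let $\alpha^i_k$ be $a_k(i)$ standardized under $p$. Write $T_i=T(\alpha^i)$, let $S_i$ be the set of entries used in $T_i$, and let $Q_i$ be their total mass. Put

$$A_i=\sum_lq_l\alpha^i_{k_l},\qquad \Delta_i=\sqrt W\,T_i-|A_i|\sqrt{Q_i/W}.$$

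If the list is empty, we set $Q_i/W=0$. If $\sigma_i=0$, we set $\Delta_i=0$. We claim that, for every outcome of the list,

$$W\,U_r(f,t)\ge\sum_lq_lb_{k_l}+t\sum_i\sigma_i\Delta_i. \tag{4.1}$$

If there is at most one entry, then every $\Delta_i=0$, and (4.1) follows from $U_r(f,t)\ge f(0)\ge b_k$. Otherwise, draw an entry $l$ with probability $q_l/W$, and write $E'$ for the expectation over this draw. Let $Z_i=\alpha^i_{k_l}$ if $l\in S_i$, and $Z_i=0$ otherwise. Then

$$E'Z_i^2=E'[\alpha^iZ_i]=\frac{T_i^2}{W},\qquad |E'Z_i|\le\frac{T_i\sqrt{Q_i}}W,\qquad E'\alpha^i=\frac{A_i}W .$$

The covariance of $\alpha^i$ and $Z_i$ is therefore at least $(T_i/\sqrt W)\Delta_i/W$. The standard deviation of $Z_i$ is at most $T_i/\sqrt W$.

If $\Delta_i>0$, then $Z_i$ is nonconstant, and we let $x(i)$ be the standardized $Z_i$. For every other $i$, let $x(i)$ be the standardized indicator of the first entry, with its sign chosen so that $E'[a_{k_l}(i)x(i)]\ge0$. In both cases,
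$$E'[a_{k_l}(i)x(i)]\ge\sigma_i\Delta_i/W .$$
Each $x(i)$ is constant outside a set of at most $s$ entries. So the distribution of $x$ lies in $\mathcal P_r$ and has at most $Ns+1$ support points. The inequality $f(tx)\ge b_{k_l}+ta_{k_l}^Tx$ now gives (4.1).

We next average over the list. By construction, $EW=1$, $E\sum_lq_lb_{k_l}=\bar b$, $EA_i=0$ and $ET(\alpha)^2\le1$. The Poisson variance formula gives
$$\operatorname{Var}W\le\bar q,\qquad EA_i^2\le\bar q .$$
Since $\sqrt w\ge w(3-w)/2$ for $w\ge0$, we have $E\sqrt W\ge1-\bar q/2$. Neither $W$ nor $T(\alpha)$ decreases when an entry is added, so the Harris inequality yields

$$E[\sqrt W\,T(\alpha)]\ge(1-\bar q/2)\tau\quad\text{for every normalized }\alpha. \tag{4.2}$$

Also,
$$E\big[|A_i|\sqrt{Q_i/W}\big]\le\big(\bar q\,E[Q_i/W]\big)^{1/2}.$$
Always $Q_i/W\le1$. If $\eta=0$, then $Q_i\le s\bar q$, and Chebyshev's inequality gives
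$$E[Q_i/W]\le2s\bar q+P(W<1/2)\le(2s+4)\bar q .$$
Thus $E\Delta_i\ge\theta$ whenever $\sigma_i>0$. Taking expectations in (4.1) proves the lemma. ■

We apply this lemma to two lists. For both, define
$$h_k=1+\frac1{Mp_k},\qquad \beta_k=\frac{\alpha_k^2}{h_k}. \tag{4.3}$$
If $\alpha$ is normalized, then $\alpha_k^2\le1/p_k\le Mh_k$. Moreover, $\sum_kp_kh_k\le2$. Consequently, for every $\epsilon>0$,

$$\beta_k\le M,\qquad \sum_{k:\,\beta_k<\epsilon}p_k\alpha_k^2\le2\epsilon. \tag{4.4}$$

However small the $p_k$ may be, only the values $\epsilon\le\beta_k\le M$ matter.

Let $\Gamma_1<\Gamma_2<\cdots$ denote the arrival times of a Poisson process of rate one, and set

$$C_r=\left[E\left(\frac1{\Gamma_1}+\cdots+\frac1{\Gamma_{r-1}}\right)^{1/2}\right]^2. \tag{4.5}$$

Since $\int_0^\infty u^{-1/2}e^{-u}\,du=\sqrt\pi$, we have $C_2=\pi$, and every $C_r$ is finite. The ratio $\Gamma_1/\Gamma_2$ is uniform and independent of $\Gamma_2$, which gives $C_3=\frac\pi4\big(\sqrt2+\ln(1+\sqrt2)\big)^2\approx4.139$.

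**Lemma 4.2.** *For fixed $r$ and large $M$, there is a number $\theta_M$, admissible for $(M,r)$, such that $\theta_M^2\sim C_r/\ln M$.*

*Proof:* Let $\epsilon=(\ln M)^{-1/8}$ and $\Lambda=\ln(M/\epsilon^3)$, so that $\Lambda\sim\ln M$. Take a Poisson process of pairs $(k,u)$, $u>0$, with intensity $p_k\,du$. Keep a pair if
$$\epsilon^2h_k\le u\le Mh_k/\epsilon,$$
and enter it in the list with mass $1/(\Lambda u)$. The expected mass with label $k$ is exactly $p_k$. We may thus take $\eta=0$ and
$$\bar q=\frac1{\Lambda\epsilon^2}=o(\Lambda^{-1/2}).$$

Fix a normalized $\alpha$. Apply the map $(k,u)\mapsto(k,u/\alpha_k^2)$ to all pairs with $\alpha_k\ne0$, whether kept or not. The image has intensity $p_k\alpha_k^2\,du$. Its times therefore form a process $\Gamma_1<\Gamma_2<\cdots$ of rate one. Its labels are independent of the times and of each other, with probabilities $p_k\alpha_k^2$.

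The pair with new time $\Gamma_l$ and label $k$ has $u=h_k\beta_k\Gamma_l$. By (4.4), it is kept whenever $\beta_k\ge\epsilon$ and $\epsilon\le\Gamma_l\le1/\epsilon$. Its mass multiplied by $\alpha_k^2$ is then $1/(\Lambda\Gamma_l)$. Hence

$$ET(\alpha)\ge\frac{(1-2\epsilon)^s}{\sqrt\Lambda}\,
E\left[\Big(\sum_{l=1}^s\frac1{\Gamma_l}\Big)^{1/2};\ \Gamma_1\ge\epsilon,\ \Gamma_s\le\frac1\epsilon\right].$$

The right side does not depend on $p$ or $\alpha$. By monotone convergence, it is asymptotic to $\sqrt{C_r/\Lambda}$. The second form of Lemma 4.1 gives the result. ■

When $r$ is large, the continuum of scales can be replaced by a finite number.

**Lemma 4.3.** *Let $J\ge1$ be an integer and $0<\epsilon\le1/25$. If $s\ge2M^{1/J}/\epsilon^3$, then $(1-2\sqrt\epsilon)/\sqrt J$ is admissible for $(M,r)$.*

*Proof:* Put $B=M^{1/J}$ and $\eta=1/J$. For each $k$ and each $j=1,\dots,J-1$, let $y_{kj}=\epsilon/(B^jh_k)$. Independently for each $(k,j)$, add a Poisson number of entries $(k,y_{kj}/J)$, with mean $p_k/y_{kj}$. This list has the required form, with $\bar q=\epsilon/J$.

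Given a normalized $\alpha$, select the fixed entry with label $k$ if $\beta_k\ge\epsilon B^{J-1}$. Each such label has $p_k\alpha_k^2\ge\beta_k/M\ge\epsilon/B$, so there are at most $B/\epsilon$ of them.

Select the random entries of type $(k,j)$ if $\epsilon B^{j-1}\le\beta_k<\epsilon B^j$. For these types,

$$\epsilon^2/B\le y_{kj}\alpha_k^2\le\epsilon^2. \tag{4.6}$$

Each label is used in at most one selected type. So the expected number of selected random entries is at most $(B/\epsilon^2)\sum_kp_k\alpha_k^2=B/\epsilon^2$. With probability at least $1-\epsilon$, the total number selected is then at most $B/\epsilon+B/\epsilon^3\le s$.

Let $Y$ be $J$ times the sum of $q_l\alpha_{k_l}^2$ over the selected entries. By (4.4), $1-2\epsilon\le EY\le1$. By (4.6) and the Poisson variance formula, $\operatorname{Var}Y\le\epsilon^2$. Since $\sqrt Y\ge\min(1,Y)$, it follows that

$$\sqrt J\,ET(\alpha)\ge E\min(1,Y)-\epsilon\ge1-E|1-Y|-\epsilon\ge1-4\epsilon .$$

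Lemma 4.1 now gives $\theta\sqrt J\ge(1-\epsilon/2)(1-4\epsilon)-\sqrt\epsilon\ge1-2\sqrt\epsilon$. ■

**5. Functions requiring many support points.** We next show that both constructions are asymptotically best possible. For a nonnegative vector $z$, let $\operatorname{top}_s(z)$ be the sum of its $s$ largest entries, or of all its entries if there are fewer. For a nonzero, nonnegative $N\times M$ matrix $d$, define

$$\Phi_s=\max\Big\{\sum_{i=1}^N\big[\operatorname{top}_s\big((d_{ik}^2w_k)_k\big)\big]^{1/2}\ :\ w\ge0,\ \sum_kw_k=1\Big\},\qquad \Phi=\Phi_M. \tag{5.1}$$

We may always increase $N$ by adding zero rows. For $0<\delta<1$, consider

$$f_\delta(x)=\max\Big\{0,\ \max_{1\le k\le M}\Big(2\delta^{-k}\sum_id_{ik}x(i)-\delta^{-2k}\Big)\Big\}. \tag{5.2}$$

This is the value of a linear recourse problem with one nonnegative variable and $M$ inequalities, and $f_\delta(0)=0$. For small $\delta$, its pieces become active on such different scales that one support point of a marginal can serve only one of them.

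**Lemma 5.1.** *For every such matrix $d$, both $\rho(N,r)$ and $\kappa(N,r)$ are at least $(\Phi/\Phi_s)^2$.*

*Proof:* It is enough to show that, for each fixed $t>0$,

$$\liminf_{\delta\to0}U(f_\delta)\ge\Phi^2,\qquad \limsup_{\delta\to0}U_r(f_\delta,t)\le t^2\Phi_s^2. \tag{5.3}$$

Let $w$ attain $\Phi$. Give piece $k$ probability $\Phi^2w_k\delta^{2k}$, and give the rest to the zero piece. Then $\bar b=-\Phi^2$ and $\sigma_i^2=4\Phi^2\sum_kd_{ik}^2w_k-O(\delta^2)$. Thus $\sum_i\sigma_i\to2\Phi^2$, and Lemma 3.1 gives the first inequality.

For the second, let $\delta\le1/r$ and let $x$ have a distribution in $\mathcal P_r$. Let $F_k$ be the event that $f_\delta(tx)>0$ and $k$ is the first maximizing piece. Write $P(F_k)=\delta^{2k}w_k$ and $m=\sum_kw_k$. Then

$$0\le Ef_\delta(tx)=2t\sum_{i,k}d_{ik}\,\delta^{-k}E[x(i);F_k]-m. \tag{5.4}$$

Because $\delta^{-k}E[x(i);F_k]\le\sqrt m$, this implies $m\le C$ for some $C\ge1$ depending only on $d$ and $t$.

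Fix $i$. Suppose that $x(i)$ takes the value $v$ with probability $p>0$, so that $|v|\le p^{-1/2}$. Put $y_k=\sqrt p\,\delta^{-k}$. The contribution of $v$ to $\delta^{-k}E[|x(i)|;F_k]$ is at most

$$|v|\,\delta^{-k}\min(p,\delta^{2k}w_k)\le\min(y_k,C/y_k).$$

Say that $v$ is *matched* to $k$ if $\sqrt\delta<y_k<1/\sqrt\delta$. An unmatched pair contributes at most $C\sqrt\delta$. Since $y_{k+1}=y_k/\delta$, each value is matched to at most one $k$. The most probable value has $p\ge1/r\ge\delta$, so it is matched to none.

Let $G_k$ be the event that $x(i)$ takes a value matched to $k$. These events are disjoint, and at most $s$ of them have positive probability. Two applications of the Cauchy–Schwarz inequality give

$$\sum_kd_{ik}\delta^{-k}E[|x(i)|;F_k\cap G_k]\le\sum_kd_{ik}\sqrt{w_k\,E[x(i)^2;G_k]}\le\big[\operatorname{top}_s\big((d_{ik}^2w_k)_k\big)\big]^{1/2}.$$

Substituting in (5.4), we obtain
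$$Ef_\delta(tx)\le2t\Phi_s\sqrt m-m+O(\sqrt\delta)\le t^2\Phi_s^2+O(\sqrt\delta).$$
The error is uniform over $\mathcal P_r$, which proves (5.3). ■

It remains to choose the matrix. For large $r$, nested blocks suffice.

**Lemma 5.2.** *For integers $J\ge1$ and $B\ge4$, there is a matrix with at most $2B^{J-1}$ rows such that*
$$\Phi\ge J,\qquad \Phi_s\le\sqrt J\,\big(1+3(s/B)^{1/4}\big).$$

*Proof:* Let $M=B^{J-1}$. For each level $R=1,B,\dots,B^{J-1}$, divide the columns into $M/R$ blocks of size $R$. Each block gives a row equal to $\sqrt{R/M}$ on the block and zero elsewhere.

Write $u=Mw$, so that the entries of $u$ have average one. Level $R$ contributes to (5.1) the average, over its blocks $S$, of $[\operatorname{top}_s(u|_S)/R]^{1/2}$. Taking $u\equiv1$ and counting all entries gives $\Phi\ge J$.

For a general $u$, put $\zeta=\sqrt{s/B}$. At level $R$, split the entries of $u$ according to whether they lie below, in, or above the interval
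$$I_R=\Big(\frac R{\zeta JB},\ \frac R{\zeta J}\Big].$$
By subadditivity, the three parts may be bounded separately.

The entries below $I_R$ contribute at most $\sqrt{s/(\zeta JB)}=\sqrt{\zeta/J}$ at each level, and hence at most $\sqrt{\zeta J}$ in all.

By concavity, the entries in $I_R$ contribute at most $\sqrt{m_R}$, where $m_R=M^{-1}\sum_{u_k\in I_R}u_k$. The intervals are disjoint, so $\sum_Rm_R\le1$ and $\sum_R\sqrt{m_R}\le\sqrt J$.

Since $\sqrt B\ge2$, the entries above the intervals contribute at most
$$\frac1M\sum_k\sqrt{u_k}\sum_{R<\zeta Ju_k}\sqrt R\le\frac2M\sum_ku_k\sqrt{\zeta J}=2\sqrt{\zeta J}.$$
Adding the three bounds completes the proof. ■

For fixed $r$, we obtain the sharp constant by replacing the blocks with random sets.

**Lemma 5.3.** *For fixed $r$ and $N\to\infty$, there are matrices with $N$ rows such that*
$$\Phi\ge1-o(1),\qquad \Phi_s^2\le(1+o(1))\,C_r/\ln N .$$

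*Proof:* Let $M=\lfloor N/(2\ln^4N)\rfloor$ and $L=\ln M$, so that $L\sim\ln N$. Put
$$n=\lfloor L\ln(M/L^2)\rfloor,\qquad K=\lceil ML^2\rceil,\qquad R_j=Le^{j/L}.$$
The levels $R_0,\dots,R_{n-1}$ lie in $[L,M/L]$. For large $N$, we have $nK\le N$.

At each level $R$, take $K$ independent copies of the random set
$$S=\{\lceil M\Gamma_l/R\rceil:\Gamma_l\le R\},$$
with different levels also independent. Each column belongs to $S$ independently, with probability $1-e^{-R/M}$. The corresponding row equals $\sqrt{M/R}/(nK)$ on $S$ and zero elsewhere.

With $z_k=\sqrt{Mw_k}$, the objective in (5.1) is the average over the $nK$ rows of
$$V_S(z)=\big[\operatorname{top}_s\big((z_k^2)_{k\in S}\big)/R\big]^{1/2}.$$

We first bound the expectation of this average for a fixed $z\ge0$. Let $m=M^{-1}\sum_kz_k^2$. By symmetry, we may suppose that $z$ is nonincreasing. Define $H(u)=z^2_{\lceil Mu\rceil}$ on $(0,1]$, and $H(u)=0$ for $u>1$. Then
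$$V_S(z)^2\le R^{-1}\sum_{l=1}^sH(\Gamma_l/R).$$
Since $H$ is nonincreasing, for every $\gamma>0$,
$$(1-e^{-1/L})\sum_j\frac\gamma{R_j}H\Big(\frac\gamma{R_j}\Big)\le\sum_j\int_{\gamma/R_{j+1}}^{\gamma/R_j}H(u)\,du\le m.$$
In computing the expectations, we may use the same $\Gamma_l$ at every level. Concavity of the square root then gives

$$\frac1n\sum_{\text{levels}}EV_S(z)\le\left[\frac{C_r\,m}{n(1-e^{-1/L})}\right]^{1/2}=(1+o(1))\sqrt{C_r\,m/L}. \tag{5.5}$$

To make this estimate uniform in $z$, we use three properties of the random rows. Each holds with probability tending to one.

(i) For every $z$ whose entries are multiples of $1/M$ in $[0,\sqrt M+1]$, the row average of $\min(V_S(z),\sqrt s)$ exceeds its expectation by at most $1/L$. There are $\exp(O(ML))$ such vectors. By Hoeffding's inequality, each fails with probability at most $\exp(-2nK/(sL^2))$, and $nK/L^2\sim ML^2$.

(ii) At each level $R$, each column lies in at most $2KR/M$ of the sets. Since $KR/M\ge L^3$, Chernoff's inequality bounds the total failure probability by $nM\exp(-L^3/3)$.

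(iii) The row average of $\big|1-|S|/R\big|$ is at most $L^{-1/4}$. This follows from Markov's inequality, since $E\big|1-|S|/R\big|\le R/M+R^{-1/2}\le2L^{-1/2}$.

Fix rows with all three properties. The choice $z\equiv1$, together with (iii) and $\sqrt y\ge1-|1-y|$, gives $\Phi\ge1-L^{-1/4}$.

Now let $z\ge0$ have $m=1$, and round each entry up to a multiple of $1/M$ to obtain $z'$. The mean square of $z'$ is at most $(1+1/M)^2$. Separating the entries with $z_k>\sqrt R$ gives
$$V_S(z)\le\min(V_S(z'),\sqrt s)+\sum_{k\in S:\,z_k>\sqrt R}z_k/\sqrt R .$$
By (i) and (5.5), the first term has row average at most $(1+o(1))\sqrt{C_r/L}$. By (ii), the second has row average at most
$$\frac2{nM}\sum_kz_k\sum_{j:\,\sqrt{R_j}<z_k}\sqrt{R_j}\le\frac2{n(1-e^{-1/(2L)})}=O(1/L).$$
These bounds do not depend on $z$, and the lemma follows. ■

The preceding lemmas combine to give the main result.

**Theorem 5.1.** *Let $\lambda(N,r)$ denote either of the constants $\rho(N,r)$ and $\kappa(N,r)$ in (1.2), taken over all finite convex functions on $\mathbb R^N$ with no range constraints. As $N\to\infty$, the following hold.*

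*(a) If $r\ge2$ is fixed, then $\lambda(N,r)\sim(\ln N)/C_r$. In particular,*
$$\lambda(N,2)\sim\frac{\ln N}{\pi}.$$

*(b) If $r\to\infty$ and $\ln r/\ln N\to0$, then $\lambda(N,r)\sim\ln N/\ln r$.*

*(c) If $J\ge2$ is a fixed integer, $r/N^{1/J}\to\infty$ and $r/N^{1/(J-1)}\to0$, then $\lambda(N,r)\to J$.*

*The same statements hold if the distributions in $\mathcal P_r$ are also required to have at most $N(r-1)+1$ support points.*

*Proof:* For the upper estimates, use Lemma 3.2 with $M=2N+3$. Lemma 4.2 gives (a). For (b), fix $\epsilon$ and apply Lemma 4.3 with
$$J=\lceil\ln M/\ln(\epsilon^3s/2)\rceil\sim\ln N/\ln r.$$
For (c), the hypothesis of Lemma 4.3 holds with the given $J$, for any fixed $\epsilon$, once $N$ is large. In both cases $\lambda\le J/(1-2\sqrt\epsilon)^2$, and we then let $\epsilon\to0$. Lemma 4.1 shows that these estimates respect the restriction on the total support.

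For the lower estimates, use Lemma 5.1. Lemma 5.3 gives (a). For (b), apply Lemma 5.2 with
$$B=\lceil s/\epsilon\rceil,\qquad J=1+\lfloor\ln(N/2)/\ln B\rfloor,$$
and let $\epsilon\to0$ after $N\to\infty$. For (c), apply it with $B=\lfloor(N/2)^{1/(J-1)}\rfloor$, for which $s/B\to0$. Restricting $\mathcal P_r$ can only increase $\lambda$. ■

**6. A separable form of the two-point bound.** When $r=2$, the construction singles out one scenario for each coordinate. Coordinates that share a scenario move together along a ray. This leads to a bound of the same form as (2.1), with the coordinate axes replaced by signed groups of coordinates.

Subtracting a supporting affine function at $0$ leaves $U(f)-f(0)$ unchanged. We may therefore suppose that $f\ge0$ and $f(0)=0$. Define

$$D(f,t)=\sup\sum_lq_l\,f\big(tv_l/\sqrt{q_l}\big), \tag{6.1}$$

where the $v_l\in\{-1,0,1\}^N$ have disjoint supports, $q_l>0$, and $\sum_lq_l\le1$. The sum has at most $N$ nonzero terms. For fixed rays, each term depends on a single variable $q_l$.

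**Theorem 6.1.** *For large $N$, there are numbers $t_N\sim\sqrt{(\ln N)/\pi}$ such that every finite convex $f\ge0$ on $\mathbb R^N$ with $f(0)=0$ satisfies*
$$\tfrac12D(f,1)\le U(f)\le D(f,t_N).$$
*The asymptotic value of $t_N$ is best possible, even for seminorms.*

*Proof:* For the first inequality, give probability $q_l/2$ to each of $\pm v_l/\sqrt{q_l}$, and give the remainder to $0$. Add independent random signs in any coordinates not covered by the $v_l$. By Jensen's inequality, this does not decrease the expectation. The resulting distribution lies in $\mathcal P$, and the inequality follows from $f\ge0$.

For the second, take a mixture of at most $M=2N+3$ pieces and the list of Lemma 4.2 with $s=1$. Let
$$\nu_i=\Big(\sum_kp_ka_k(i)^2\Big)^{1/2}\ge\sigma_i,\qquad \alpha^i_k=a_k(i)/\nu_i,$$
omitting coordinates with $\nu_i=0$. If the list is nonempty, assign each $i$ to an entry $l$ attaining $T(\alpha^i)$, and let $v_l(i)$ be the sign of $a_{k_l}(i)$. Use the probabilities $q_l/W$ in (6.1), and bound each term below by its piece. This gives
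$$W\,D(f,t)\ge\sum_lq_lb_{k_l}+t\sum_i\nu_i\sqrt W\,T(\alpha^i),$$
which is trivial for the empty list. Taking expectations and using (4.2), we obtain $D(f,t)\ge\bar b+t\theta_M\sum_i\sigma_i$. Lemma 3.1 now gives the result with $t_N=1/\theta_M$.

For sharpness, take $d$ from Lemma 5.3 with $r=2$, and let $f(x)=\max_k|\sum_id_{ik}x(i)|$. Giving each of the two signs of column $k$ probability $w_k/2$ shows that $U(f)\ge\Phi$.

Given rays and probabilities as in (6.1), let column $k(l)$ attain $f(v_l)$, and put $w_k=\sum_{l:k(l)=k}q_l$. Then
$$\sum_l\sqrt{q_l}\,f(v_l)\le\sum_i\max_kd_{ik}\sqrt{w_k}\le\Phi_1 .$$
So $D(f,t)\le t\Phi_1$. Any valid $t$ is therefore at least $\Phi/\Phi_1\ge(1-o(1))\sqrt{(\ln N)/\pi}$. ■

For a nonnegative sublinear $f$, the maximization over the $q_l$ is explicit:
$$D(f,t)=t\max_{(v_l)}\Big(\sum_lf(v_l)^2\Big)^{1/2}.$$
If $f(x)=\|Ax\|$, then $D(f,1)$ and $U(f)$ are the $(2,1)$-summing and $2$-summing norms of $A$ on $\ell_\infty^N$. Theorem 6.1 thus gives the asymptotic constant in the inequality of [6].

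**7. Conclusions.** For a single variable, the condition in [3] makes two support points exact. For an arbitrary finite convex function of $N$ variables with unrestricted ranges, two-point marginals lose a factor asymptotic to $(\ln N)/\pi$ in the worst case. A bounded factor requires a power of $N$ points in each marginal, and any fixed factor below two requires a number proportional to $N$. We have not determined the limit at the transitions, where $r$ is a constant multiple of $N^{1/J}$.

The bounds require a global maximization over distributions or over rays, whereas (2.1) needs only one-dimensional searches. Related second moment problems for linear recourse are NP-hard [1].

The absence of range constraints is also essential. To see this, let $M\ge3$, and index $N=M(M-1)/2$ coordinates by the pairs $k<l$. In coordinate $(k,l)$, let $v_k$ equal $1$, let $v_l$ equal $-1$, and let the other vectors vanish. Restrict $x$ to $[-M,M]^N$, and take
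$$f(x)=\max_k\big(v_k^Tx-(M-1)M+M/2\big)_+ .$$
Probability $1/(2M^2)$ at each $Mv_k$, with the remainder at $0$, satisfies the moment constraints and gives $Ef=1/4$.

The $k$th term of $f$ is positive only if $v_k(i)x(i)>M/2$ throughout the support of $v_k$. The two values of a standardized two-point marginal have product $-1$. With such marginals, therefore, only one term can ever be positive. That term is at most $M/2$ and is positive with probability at most $4/M^2$, so $Ef\le2/M$. Hard range constraints can thus raise the two-point loss to at least $M/8$, which is of order $\sqrt N$. The corresponding question for larger $r$ is left open.
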